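# Hearing symmetric ovals from the asymptotic spectra of large grid graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Toeplitz grid graph with constant weights has the same limiting eigenvalue distribution in every regular domain. We ask whether the first correction to this distribution reveals the domain, and we answer the question for ovals, that is, $C^\infty$ convex plane domains with positive curvature. On the square grid of mesh $1/n$, two ovals have the same $C^2$ eigenvalue sums up to $o(n)$ if and only if they have the same area and the same Minkowski average over the symmetries of the square. Consequently, an oval with these symmetries is determined up to translation among all ovals, while every other oval admits a nontrivial deformation that is invisible at this order. The same holds for the triangular grid, and for every connected grid with nonnegative weights, square or hexagonal symmetry, and one nonvanishing moment. We also construct a diamond Toeplitz graph that determines every centrally symmetric oval in the same sense.

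## 1 Introduction

Adriani, Bianchi and Serra-Capizzano [1] study the graphs obtained by restricting a fixed translation-invariant graph to finer and finer grids in a domain $\Omega$. These sequences have two contrasting features:

**a)** the nodes fill $\Omega$, so the graphs reproduce the domain with increasing accuracy;

**b)** when the weights are constant, the Weyl distribution of the eigenvalues does not depend on $\Omega$.

It is then natural to ask whether $\Omega$ can be recovered from the eigenvalues. In the plane, with mesh $1/n$, the term of order $n^2$ in an eigenvalue sum gives only the area. We determine exactly what the term of order $n$ adds, for $C^\infty$ convex domains with positive curvature (ovals).

For the square and triangular grids the answer is as follows. Let $\mathcal G$ be the point group of the grid. Knowing the term of order $n$ is equivalent to knowing the Minkowski average of the ovals $g\Omega$, $g\in\mathcal G$ (Theorem 4.2). Hence the first two terms determine an oval up to translation, among all ovals, precisely when it has a $\mathcal G$-invariant translate (Corollary 4.3). No analyticity or genericity is required, and the competing oval is not assumed symmetric. For a suitable diamond graph, central symmetry suffices (Theorem 4.5).

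The two-term expansion itself is classical. It belongs to the multidimensional strong Szegő theory, which starts with Kac [6] and Widom [12] and was developed for lattices by Linnik [9] and Doktorskii [3]. We include a short derivation of the version we need. Our contribution is the inversion of the second term. We show that its half-integer powers at the top of the spectrum give the lengths of $\partial\Omega$ in a family of norms defined by the level curves of the symbol (Theorem 3.2). These lengths then give the Fourier coefficients of the symmetrized radius of curvature, one after another. Integrals of the same kind, coupling a boundary to a level curve, occur in Widom's formula for discontinuous symbols [11].

The closest inverse result known to us is due to Pfirsch [10]: for Wiener–Hopf operators with radial symbol, the constant term of the Szegő expansion distinguishes polygons from smooth domains. The complementary problem of recovering the local structure from the leading term is studied in [2]. Our question is a discrete relative of Kac's [7], for which positive results were obtained in [13] and [4], for classes of analytic symmetric domains and for nearly circular ellipses. The data differ, since we use the whole discrete spectrum, and we make no claim on Kac's problem.

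Section 2 fixes the notation. Section 3 analyzes the boundary term. Section 4 contains the inverse results and some examples, and Section 5 lists open problems. Two elementary asymptotic lemmas are proved in the Appendix.

## 2 Background and definitions

### 2.1 Toeplitz grid graphs

**Definition 2.1 (Grid graph).** A *2-level Toeplitz graph* is given by finitely supported real weights $w_t=w_{-t}$, $t\in\mathbb Z^2$, with $w_0=0$. Its *symbol* is $f(\theta)=\sum_t w_te^{\mathrm i t\cdot\theta}$, and we set $M=\sum_t|w_t|$. Its *grid graph* in a bounded domain $\Omega$ has node set and adjacency matrix
$$V_n^\Omega=n\Omega\cap\mathbb Z^2,\qquad W_n^\Omega=(w_{i-j})_{i,j\in V_n^\Omega}.$$

This is the construction of [1] with $d=2$ and $p\equiv1$. We write the mesh as $1/n$ and do not require $\Omega\subset[0,1]^2$. The mean over $\mathbb T^2=\mathbb R^2/2\pi\mathbb Z^2$ is denoted by $\langle\cdot\rangle$.

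**Definition 2.2 (Asymptotic cospectrality).** Two domains $\Omega,\Omega'$ are *asymptotically cospectral* for a given graph if
$$\operatorname{tr}F(W_n^\Omega)-\operatorname{tr}F(W_n^{\Omega'})=o(n)\qquad\text{for all }F\in C^2(\mathbb R).$$

**Definition 2.3 (Positive, symmetric and anisotropic graphs).** A graph is *positive* if $w_t\ge0$ and the support of $w$ generates $\mathbb Z^2$.

For $m\in\{4,6\}$, it is *$m$-symmetric* if, under some linear identification of $\mathbb R^2$ with $\mathbb C$, the lattice and the weights are invariant under $t\mapsto e^{2\pi\mathrm i/m}t$ and $t\mapsto\bar t$. We denote by $\mathcal G$ the group of order $2m$ generated by these maps. Angles and congruence then refer to this identification.

An $m$-symmetric graph is *anisotropic* if $\sum_tw_tt^m\neq0$.

With unit weights, the square grid, the square grid with both diagonals, and the triangular grid have all three properties. The sum equals $4$, $-12$ and $6$, respectively.

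### 2.2 Ovals and symmetrals

**Definition 2.4 (Oval and symmetral).** An *oval* is a bounded open convex subset of $\mathbb R^2$ with $C^\infty$ boundary of positive curvature. If $\mathcal G$ is a finite linear group containing $-I$, the *symmetral* of an oval $\Omega$ is the Minkowski average
$$\Omega^{\mathcal G}=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}g\Omega .$$

The symmetral is a $\mathcal G$-invariant oval, and it does not change when $\Omega$ is translated.

Let $J$ be the rotation by $\pi/2$. We write $\nu$ for the outer unit normal, $\tau=J\nu$ for the unit tangent, $d\sigma$ for arc length, and $H_\Omega$ for the support function. Set
$$b_\Omega(x)=\int_{\partial\Omega}|x\cdot\nu|\,d\sigma=2\big(H_\Omega(Jx)+H_\Omega(-Jx)\big).\tag{1}$$
This function is Lipschitz in $x$ and Minkowski additive in $\Omega$. Since $b_\Omega(x)=\oint_{\partial\Omega}|\det(x,dy)|$, every invertible matrix $A$ satisfies
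$$b_\Omega(Ax)=|\det A|\,b_{A^{-1}\Omega}(x).\tag{2}$$

## 3 The boundary term

### 3.1 Two-term eigenvalue distribution

Let $a_j(v)$ be the $v$-th Fourier coefficient of $f^j$. It is the total weight of the walks of length $j$ from $0$ to $v$, and it is even in $v$.

**Proposition 3.1.** *For every 2-level Toeplitz graph and every oval $\Omega$ there is a continuous linear functional $\mathcal B_\Omega$ on $C^2[-M,M]$ such that*
$$\operatorname{tr}F(W_n^\Omega)=n^2|\Omega|\,\langle F\circ f\rangle+n\,\mathcal B_\Omega(F)+o(n).$$
*It vanishes on affine functions, and for $k\ge2$*
$$\mathcal B_\Omega(\lambda^k)=-\frac k4\sum_{v\in\mathbb Z^2}b_\Omega(v)\sum_{j=1}^{k-1}\frac{a_j(v)\,a_{k-j}(v)}{j(k-j)}.\tag{3}$$
*For a polynomial $F$ the remainder is $O(n^{2/3})$, uniformly over ovals whose curvature lies between two fixed positive constants.*

**Proof** Let $\gamma=(\gamma_0,\dots,\gamma_k)$ run over the closed walks at $0$, and let $w(\gamma)$ be the product of the weights of the steps. Then
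$$\operatorname{tr}(W_n^\Omega)^k=\sum_\gamma w(\gamma)\,\#(D_\gamma\cap\mathbb Z^2),\qquad D_\gamma=\bigcap_j(n\Omega-\gamma_j).$$

The convex set $D_\gamma$ is bounded by $O(1)$ smooth arcs with radii of curvature comparable to $n$. For such sets, van der Corput's theorem (see [5]) states that the number of lattice points is the area plus $O(n^{2/3})$, uniformly.

To compute the area, expand the signed distance to $n\partial\Omega$. A point at bounded depth $r$ below a boundary point with normal $\nu$ lies in $D_\gamma$ exactly when $r>\max_j\gamma_j\cdot\nu+O(1/n)$. Hence
$$|D_\gamma|=n^2|\Omega|-n\int_{\partial\Omega}\max_j(\gamma_j\cdot\nu)\,d\sigma+O(1).$$

We now use Kac's identity [6]. If $s_j(\pi)$ are the partial sums of $k$ real numbers permuted by $\pi$, with $s_0=0$, then
$$\sum_\pi\max_{0\le j\le k}s_j(\pi)=\sum_\pi\sum_{j=1}^k\frac{s_j(\pi)^+}{j}.$$
Permuting the steps of a closed walk preserves its weight, so
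$$\sum_\gamma w(\gamma)\max_j(\gamma_j\cdot\nu)=\sum_{j=1}^{k-1}\frac1j\sum_v(v\cdot\nu)^+a_j(v)a_{k-j}(v).$$
Symmetrizing under $v\mapsto-v$ and $j\mapsto k-j$ gives (3). This settles the case of polynomials.

For general $F$ we use an argument of Laptev and Safarov [8]. Let $W$ be the adjacency operator on $\ell^2(\mathbb Z^2)$ and $P$ the projection onto $\ell^2(V_n^\Omega)$. If $e$ is a unit eigenvector of $W_n^\Omega$ with eigenvalue $\lambda$, the spectral measure of $W$ at $e$ has mean $\lambda$ and variance $\|(I-P)We\|^2$. Taylor's formula, summed over an eigenbasis, gives
$$\big|\operatorname{tr}F(W_n^\Omega)-|V_n^\Omega|\langle F\circ f\rangle\big|\le\tfrac12\|F''\|_\infty\|(I-P)WP\|_{\rm HS}^2\le Cn\|F''\|_\infty .$$
The claim follows because polynomials are dense in $C^2[-M,M]$. $\bullet$

Thus two ovals are asymptotically cospectral if and only if $|\Omega|=|\Omega'|$ and $\mathcal B_\Omega=\mathcal B_{\Omega'}$.

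### 3.2 Behavior at the top of the spectrum

Let the graph be positive. Then
$$q(\theta)=M-f(\theta)=\sum_tw_t(1-\cos t\cdot\theta)$$
vanishes on $\mathbb T^2$ only at $0$, where its Hessian is positive definite.

For small $s$, let $\mu(s,\tau)$ be the minimum of $t\mapsto q(s\tau+t\nu)$ near $t=0$. By the implicit function theorem $\mu$ is analytic. It is even in $s$, and $\mu=c(\tau)s^2+O(s^4)$ with $c(\tau)>0$. So the equation $\mu(s,\tau)=y^2$ has an analytic solution
$$s=h(y,\tau)=\sum_{j\ge0}h_j(\tau)\,y^{2j+1},\qquad h_0>0.$$

For small $y>0$, the line $\theta\cdot\tau=s$ meets the set $K_y=\{\theta\in[-\pi,\pi]^2:q(\theta)\le y^2\}$ exactly when $|s|\le h(y,\tau)$. Thus $h(y,\cdot)$ is the support function of $K_y$, and
$$P_\Omega(y)=\int_{\partial\Omega}h(y,\tau)\,d\sigma=\sum_{j\ge0}p_j(\Omega)\,y^{2j+1}\tag{4}$$
is the length of $\partial\Omega$ in the norm $x\mapsto\max_{\theta\in K_y}\theta\cdot x$. In particular, $P_\Omega$ is unchanged by a change of coordinates $x\mapsto Ax$, $\theta\mapsto A^{-T}\theta$.

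For $\varepsilon>0$ let $L_\varepsilon=\log(\varepsilon+q)$. Its Fourier coefficients at $v\ne0$ are $\hat L_\varepsilon(v)=-\sum_{j\ge1}a_j(v)/(j(M+\varepsilon)^j)$. Expanding the logarithm and using (3), we find
$$S_\Omega(\varepsilon):=4\,\mathcal B_\Omega\big(\log(M+\varepsilon-\lambda)\big)=\sum_{v\in\mathbb Z^2}b_\Omega(v)\,\hat L_\varepsilon(v)^2 .\tag{5}$$

**Definition 3.1 (Integer type).** A function of small $\varepsilon>0$ is of *integer type* if, for every $k$, it equals $Q_k(\varepsilon,\log\varepsilon)+O(\varepsilon^k)$ for some polynomial $Q_k$.

A nonzero convergent series $\sum_jc_j\varepsilon^{j+1/2}$ is not of integer type, as one sees by comparing leading terms.

**Theorem 3.2.** *For every positive graph and every oval $\Omega$, the function*
$$S_\Omega(\varepsilon)+\sum_{j\ge0}(-1)^jp_j(\Omega)\,\varepsilon^{j+1/2}$$
*is of integer type. In particular, $\mathcal B_\Omega$ determines all the numbers $p_j(\Omega)$.*

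**Proof** Write $b=b_\Omega$, and write $\equiv$ for equality modulo functions of integer type.

*Step 1: localization.* Let $\chi$ be a smooth radial function, supported in $|\theta|<\delta$ and equal to $1$ for $|\theta|\le\delta/2$. The number $\delta<1$ is fixed in Step 3. Put
$$u=\chi L_\varepsilon,\qquad \hat u(x)=(2\pi)^{-2}\int u(\theta)e^{-\mathrm ix\cdot\theta}d\theta\quad(x\in\mathbb R^2).$$
Since $u$ is even, $\hat u$ is real.

The function $g_\varepsilon=(1-\chi)L_\varepsilon$ is smooth in $(\varepsilon,\theta)\in[0,1]\times\mathbb T^2$. So is $\psi_\varepsilon=\sum_vb(v)\hat g_\varepsilon(v)e^{-\mathrm iv\cdot\theta}$, because $b$ grows linearly. By Lemma A.1,
$$S_\Omega(\varepsilon)-\sum_vb(v)\hat u(v)^2=\langle(1+\chi)\psi_\varepsilon L_\varepsilon\rangle\equiv0 .$$

*Step 2: from the lattice sum to an integral.* Let $\rho(\nu)$ be the radius of curvature at the point with normal $\nu$. From $|a|=\frac2\pi\int_0^\infty(1-\cos at)\,t^{-2}dt$ we get
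$$b(x)=\int_{\mathbb R^2}(1-\cos x\cdot\eta)\,\kappa_0(\eta)\,d\eta,\qquad\kappa_0(\eta)=\frac{2\rho(\eta/|\eta|)}{\pi|\eta|^3}.$$
Let $C(\eta)=(2\pi)^{-2}\int_{\mathbb R^2}u(\theta)u(\theta+\eta)\,d\theta$, which is supported in $|\eta|<2$. Tonelli's theorem and Parseval's identity, on $\mathbb R^2$ and on $\mathbb T^2$, give
$$\int b\,\hat u^2\,dx=\int\kappa_0(\eta)\big[C(0)-C(\eta)\big]d\eta,$$
$$\sum_vb(v)\hat u(v)^2=\int\kappa_0(\eta)\Big[C(0)-\sum_{l\in\mathbb Z^2}C(\eta+2\pi l)\Big]d\eta .$$
The difference of the two expressions is
$$(2\pi)^{-2}\iint\kappa(\theta'-\theta)\,u(\theta)u(\theta')\,d\theta\,d\theta',\qquad\kappa(\eta)=\sum_{l\ne0}\kappa_0(\eta+2\pi l).$$
Since $\rho$ is smooth, the series for $\kappa$ converges with all its derivatives on $|\eta|\le2$. Lemma A.1 applies again, and
$$S_\Omega(\varepsilon)\equiv\int b\,\hat u^2\,dx.$$

For a function $g$ of one variable, set
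$$\tilde g(\xi)=\frac1{2\pi}\int g(t)e^{-\mathrm i\xi t}dt,\qquad\mathcal N(g)=\int|\xi|\,|\tilde g(\xi)|^2d\xi .$$
We insert (1) and apply Plancherel's theorem in the direction $\tau$. This is the usual reduction to normal lines in Widom's theory, and it gives
$$S_\Omega(\varepsilon)\equiv\frac1{2\pi}\int_{\partial\Omega}\int_{\mathbb R}\mathcal N(u_{s,\tau})\,ds\,d\sigma,\qquad u_{s,\tau}(t)=u(s\tau+t\nu).\tag{6}$$

*Step 3: the singularity on one line.* The Weierstrass preparation theorem and compactness of the circle provide $\delta$ such that, for $|\varepsilon|,|s|,|t|\le\delta$ and all $\tau$,
$$\varepsilon+q(s\tau+t\nu)=U\cdot\big((t-\alpha)^2+B\big).$$
Here $U>0$ is analytic in all variables, while $\alpha$ and $B$ are real analytic in $(\varepsilon,s,\tau)$ and vanish at $\varepsilon=s=0$.

At $\varepsilon=-\mu(s,\tau)$ the left side has a double zero in $t$, so $B=0$ there. Moreover $\partial_\varepsilon B=1/U>0$ at the origin. Substituting $s=h(y,\tau)$, we obtain, for small $\varepsilon\ge0$ and small $y$,
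$$B=\beta^2,\qquad\beta=r\,E(\varepsilon,y,\tau),\qquad r=\sqrt{\varepsilon+y^2},$$
with $E>0$ analytic.

Choose $y_0,\varepsilon_0>0$ so small that, for $|y|\le y_0$ and $0\le\varepsilon\le\varepsilon_0$, this representation holds, $\partial_yh>0$, and $|s|+|\alpha|<\delta/4$. The lines with $|s|\ge h(y_0,\tau)$ stay away from the zero of $q$. Their contribution to (6) is therefore smooth up to $\varepsilon=0$.

On the remaining lines, write
$$u_{s,\tau}(t)=\ell_\beta(t-\alpha)+R(t),\qquad\ell_\beta(t)=\log\frac{t^2+\beta^2}{t^2+1},$$
where
$$R=\chi\log\big[U\cdot((t-\alpha)^2+1)\big]-(1-\chi)\,\ell_\beta(t-\alpha).$$
On the support of $1-\chi$ we have $|t-\alpha|>\delta/4$. Hence $R$ is smooth in $(t,\varepsilon,y,\tau)$ up to $\varepsilon=0$, and $R$ and all its derivatives are $O((1+t^2)^{-1})$. So $\tilde R$ and all its parameter derivatives decrease rapidly in $\xi$.

We have $\tilde\ell_\beta(\xi)=(e^{-|\xi|}-e^{-\beta|\xi|})/|\xi|$. Frullani's integral then gives
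$$\mathcal N(u_{s,\tau})=2\log\frac{(1+\beta)^2}{4\beta}+2\operatorname{Re}\int\big(e^{-|\xi|}-e^{-\beta|\xi|}\big)e^{\mathrm i\alpha\xi}\tilde R(\xi)\,d\xi+\mathcal N(R).$$
Apart from the term $-\log\beta^2$, the right side is smooth in $(\beta,\varepsilon,y,\tau)$ up to $\beta=0$, with $\beta$ regarded as an independent variable. Since $\beta=rE$ and $\varepsilon=r^2-y^2$, we conclude that
$$\mathcal N(u_{s,\tau})=-\log(\varepsilon+y^2)+\Phi(r,y,\tau),$$
with $\Phi$ smooth up to $r=y=0$.

*Step 4: integration.* We insert this in (6), with $ds=\partial_yh\,dy$, and integrate over $\partial\Omega$ first. For a smooth function $\Phi_1$,
$$S_\Omega(\varepsilon)\equiv-\frac1{2\pi}\int_{-y_0}^{y_0}\log(\varepsilon+y^2)\,P_\Omega'(y)\,dy+\int_{-y_0}^{y_0}\Phi_1\big(\sqrt{\varepsilon+y^2},y\big)\,dy .$$
Lemma A.2 gives the first assertion. The second follows from (5) and the observation after Definition 3.1. $\bullet$

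## 4 Symmetric grid graphs and main inverse spectral results

We first show that the numbers $p_j(\Omega)$ form a triangular system for the Fourier coefficients of the radius of curvature. We then treat Toeplitz graphs, and finally a diamond graph.

### 4.1 Toeplitz grid graphs

**Lemma 4.1.** *Let the graph be positive, $m$-symmetric and anisotropic, and use the coordinates of Definition 2.3. For every $k\ge0$ and $j=k(m-2)/2$,*
$$h_j(e^{\mathrm i\varphi})=\sum_{l=0}^kd_{kl}\cos(lm\varphi),\qquad d_{kk}\ne0 .$$

**Proof** Write $\theta=z\in\mathbb C$, so that $t\cdot\theta=(\bar tz+t\bar z)/2$. By symmetry, after a real rescaling,
$$q=z\bar z+\sum_{\alpha+\beta>2}c_{\alpha\beta}z^\alpha\bar z^\beta,$$
where $c_{\alpha\beta}$ is real and vanishes unless $m$ divides $\alpha-\beta$. The coefficient $c_{m0}$ is a nonzero multiple of $\sum_tw_tt^m$, so $c_{m0}\ne0$.

Put $z=ye^{\mathrm i\varphi}Z$ and $\bar z=ye^{-\mathrm i\varphi}Y$. Then $\theta\cdot\tau=y(Z+Y)/2$ for $\tau=e^{\mathrm i\varphi}$, and
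$$q/y^2=\mathcal Q(Z,Y):=ZY+\sum x_{\alpha\beta}Z^\alpha Y^\beta,\qquad x_{\alpha\beta}=c_{\alpha\beta}\,y^{\alpha+\beta-2}e^{\mathrm i(\alpha-\beta)\varphi}.$$
The support point of $K_y$ solves $\mathcal Q=1$ and $\partial_Z\mathcal Q=\partial_Y\mathcal Q$. When all $x_{\alpha\beta}$ vanish, this system has the nondegenerate solution $Z=Y=1$. By the formal implicit function theorem, $h/y$ is a universal power series in the $x_{\alpha\beta}$, with constant term $1$.

If $\alpha-\beta=lm$ and $\alpha+\beta>2$, then $\alpha+\beta-2\ge l(m-2)$, with equality only for $(\alpha,\beta)=(m,0)$. Hence the coefficient of $y^{k(m-2)}$ in $h/y$ contains no frequency above $km$, and the frequency $km$ comes only from the monomial $x_{m0}^k$. This coefficient is even in $\varphi$ by reflection symmetry. It remains to show that $x_{m0}^k$ does occur in the universal series.

Set $x_{m0}=x$ and all other variables equal to zero. On the curve $ZY+xZ^m=1$ we have
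$$\frac{Z+Y}2=\frac{Z+Z^{-1}-xZ^{m-1}}2 .$$
The critical point satisfies $Z^2=1+(m-1)xZ^m$, and the derivative in $x$ of the critical value is $-Z^{m-1}/2$. With $a=(m-1)/2$, Lagrange inversion gives
$$Z^{m-1}=\sum_{k\ge0}\frac{a}{km/2+a}\binom{km/2+a}{k}(m-1)^kx^k .$$
All these coefficients are positive, so every power of $x$ occurs in the critical value. $\bullet$

**Theorem 4.2.** *Let the graph be positive, $m$-symmetric and anisotropic, and let $\Omega,\Omega'$ be ovals. Then*
$$\mathcal B_\Omega=\mathcal B_{\Omega'}\iff\Omega^{\mathcal G}=\Omega'^{\,\mathcal G}.\tag{7}$$
*Consequently, the following are equivalent:*

1. *$\Omega$ and $\Omega'$ are asymptotically cospectral;*
2. *along some infinite set of $n$, $\operatorname{tr}(W_n^\Omega)^k-\operatorname{tr}(W_n^{\Omega'})^k=o(n)$ for every $k\ge0$;*
3. *$|\Omega|=|\Omega'|$ and $\Omega^{\mathcal G}=\Omega'^{\,\mathcal G}$.*

**Proof** By (1) and (2), $b_{\Omega^{\mathcal G}}$ is the $\mathcal G$-average of $b_\Omega$. Each $a_j$ is $\mathcal G$-invariant, so (3) gives $\mathcal B_\Omega=\mathcal B_{\Omega^{\mathcal G}}$. This proves one implication in (7).

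For the other, we may assume that both ovals are $\mathcal G$-invariant. Their radii of curvature $\rho_\Omega,\rho_{\Omega'}$, as functions of the tangent angle $\varphi$, are then cosine series in $m\varphi$. By Theorem 3.2 and (4),
$$\int_0^{2\pi}h_j(e^{\mathrm i\varphi})\,\big(\rho_\Omega-\rho_{\Omega'}\big)(\varphi)\,d\varphi=0\qquad\text{for all }j .$$
Lemma 4.1 and induction on $k$ show that $\rho_\Omega-\rho_{\Omega'}$ is orthogonal to every $\cos(km\varphi)$. Hence $\rho_\Omega=\rho_{\Omega'}$, and the two ovals are translates. Both are invariant under $-I$, so they coincide.

By Proposition 3.1, each of conditions 1 and 2 is equivalent to equality of the areas and of the boundary terms. The last assertion therefore follows from (7). $\bullet$

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, every oval $\Omega$ falls in one of two cases.*

1. *A translate of $\Omega$ is $\mathcal G$-invariant. Then every oval asymptotically cospectral with $\Omega$ is a translate of $\Omega$.*
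2. *No translate of $\Omega$ is $\mathcal G$-invariant. Then there is a smooth family $\Omega_t$, $0\le t\le t_0$, of pairwise noncongruent, asymptotically cospectral ovals with $\Omega_0=\Omega$.*

**Proof** Averaging over $\mathcal G$ is an orthogonal projection in $L^2(S^1)$. It preserves each space $\operatorname{span}\{\cos k\varphi,\sin k\varphi\}$, fixes the constants and annihilates the odd harmonics. After a translation, which removes the first harmonic, we can write
$$H_\Omega=H_{\Omega^{\mathcal G}}+u,$$
where $u$ has zero $\mathcal G$-average and contains only harmonics of order at least $2$. The formula $|\Omega|=\frac12\int(H_\Omega^2-H_\Omega'^{\,2})\,d\varphi$ gives
$$|\Omega|=|\Omega^{\mathcal G}|-Q(u),\qquad Q(u)=\tfrac12\int_0^{2\pi}(u'^2-u^2)\,d\varphi,$$
and $Q$ is positive definite on such functions. By Theorem 4.2, the cospectrality class of $\Omega$ is specified by $\Omega^{\mathcal G}$ and $Q(u)$. In the first case $Q(u)=0$, so $u=0$ for every oval in the class.

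In the second case, choose $k\ge2$ such that the $k$-th harmonic of $u$ is nonzero, and an odd $N\ge3$ with $N\ne k$. The equation
$$Q(au+t\cos N\varphi)=Q(u)$$
defines an analytic function $a(t)$ with $a(0)=1$. It is not constant, because $Q(\cos N\varphi)>0$. So it is strictly monotone on some interval $[0,t_0]$.

For small $t$, the function $H_t=H_{\Omega^{\mathcal G}}+a(t)u+t\cos N\varphi$ satisfies $H_t+H_t''>0$. It is thus the support function of an oval, which lies in the class of $\Omega$. The $L^2$ norm of the $k$-th harmonic of $H_t$ is a congruence invariant, and it is strictly monotone in $t$. $\bullet$

Within a compact family, a single large graph already gives approximate recovery.

**Corollary 4.4.** *Under the assumptions of Theorem 4.2, let $\mathcal K$ be a set of ovals whose support functions form a compact subset of $C^\infty(S^1)$, and let $\Omega\in\mathcal K$ be $\mathcal G$-invariant. For every $\delta>0$ there is $n_0$ with the following property. If $\Omega'\in\mathcal K$ and $W_n^{\Omega'}$ is cospectral with $W_n^\Omega$ for one $n\ge n_0$, then $\Omega'$ is within Hausdorff distance $\delta$ of a translate of $\Omega$.*

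**Proof** Otherwise there are counterexamples $\Omega_i$ with $n_i\to\infty$, and we may assume $\Omega_i\to\Omega'\in\mathcal K$. The uniform remainder in Proposition 3.1 gives first $|\Omega_i|-|\Omega|=O(n_i^{-4/3})$, and then $\mathcal B_{\Omega_i}(\lambda^k)\to\mathcal B_\Omega(\lambda^k)$ for every $k$. The right side of (3) is continuous in the domain. So $\Omega'$ has the same area and boundary term as $\Omega$, and it is a translate of $\Omega$ by Corollary 4.3. This is a contradiction. $\bullet$

**Remark 1.** Condition 2 of Theorem 4.2 is unaffected if the ovals are translated differently for each $n$, or if $o(n)$ nodes and edges are deleted from the graphs. The recovery does not rely on the fine arithmetic of the lattice points.

### 4.2 A diamond Toeplitz graph

By (1) and (3), the boundary term of a scalar Toeplitz graph determines at most the central symmetral $\frac12(\Omega-\Omega)$. We now construct a diamond graph that determines all of it.

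In a diamond Toeplitz graph [1] the weights are matrices with $w_{-t}=w_t^T$, and $w_0$, which has zero diagonal, is the adjacency matrix of the mold graph. We place all nodes of a diamond at the same lattice point, instead of lining them up as in [1]. Diamonds are then kept or removed whole, and the adjacency matrix is the block matrix $(w_{i-j})_{i,j\in V_n^\Omega}$.

Let
$$A_1=I,\qquad A_2=\begin{pmatrix}2&-1\\1&2\end{pmatrix},\qquad A_3=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad A_4=A_3A_2 .$$
Let $f_i$ be the symbol with unit weights on $\pm A_ie_1,\pm A_ie_2$. Let $O$ be a $4\times4$ orthogonal matrix with entries $\pm\frac12$, and set
$$\boldsymbol f=O\operatorname{diag}\big(15+f_1,\;5+f_2,\;-5+f_3,\;-15+f_4\big)\,O^T.\tag{8}$$
The four constants sum to zero, so the constant coefficient of $\boldsymbol f$ has zero diagonal. Hence (8) is the symbol of a real-weighted diamond graph with four nodes per diamond.

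**Theorem 4.5.** *For the diamond graph (8), two ovals are asymptotically cospectral if and only if they have the same area and the same width in every direction. The alternative of Corollary 4.3 holds with $\mathcal G=\{\pm I\}$. In particular, every centrally symmetric oval is determined up to translation among all ovals.*

**Proof** The adjacency matrix is orthogonally similar to a direct sum of four shifted scalar adjacency matrices. Their spectra lie in the disjoint intervals of radius $4$ centered at $\pm5,\pm15$. So two ovals are asymptotically cospectral for $\boldsymbol f$ exactly when they are so for each $f_i$. By (1) and Proposition 3.1, equal areas and widths are sufficient.

Conversely, let $\Omega,\Omega'$ be asymptotically cospectral. Their areas agree. Put $b=b_\Omega-b_{\Omega'}$. The walks of the $i$-th graph are the images under $A_i$ of the walks of the square grid. By (2) and (3), its boundary term is $\det A_i$ times that of the square grid in $A_i^{-1}\Omega$. Applying (7), we obtain
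$$\sum_gb(A_igx)=0\qquad(x\in\mathbb R^2,\ i=1,\dots,4),\tag{9}$$
where $g$ runs over the eight symmetries of the square.

The matrix $A_2$ is $\sqrt5$ times a rotation by an angle $\omega$. The ratio $\omega/\pi$ is irrational, since $e^{2\mathrm i\omega}=(3+4\mathrm i)/5$ is not an algebraic integer. For $i=1,2$, equation (9) says that $b(e^{\mathrm i\varphi})$ is orthogonal to $\cos4k\varphi$ and to $\cos4k(\varphi-\omega)$ for all $k$. Hence all its harmonics of order divisible by $4$ vanish. As $b$ is even, $b(Jx)=-b(x)$.

The same argument with $i=3,4$ gives $b(A_3Jx)=-b(A_3x)$. Therefore $b$ is invariant under
$$J^{-1}A_3JA_3^{-1}=\operatorname{diag}(\tfrac12,2).$$
By homogeneity, $b(0,x_2)=b(0,2x_2)=2b(0,x_2)$, so $b(0,x_2)=0$. Since $b$ is Lipschitz,
$$|b(x)|=\big|b(2^{-k}x_1,2^kx_2)-b(0,2^kx_2)\big|\le C2^{-k}|x_1|\to0 .$$
Thus $b=0$, and the widths agree by (1). The proof of Corollary 4.3 applies unchanged to $\mathcal G=\{\pm I\}$. $\bullet$

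### 4.3 Examples

*Example 1.* For the square grid the lengths (4) can be made explicit. Put $E=4-y^2$. At the support point of $K_y$ we have $\nabla q=\zeta\tau$ with $\zeta>0$, and $\partial_yh=2y/\zeta$. With $\tau=(\cos\varphi,\sin\varphi)$,
$$E=\sqrt{4-\zeta^2\cos^2\varphi}+\sqrt{4-\zeta^2\sin^2\varphi}.$$
Solving for $\zeta$ gives
$$P_\Omega'(y)=\frac{2y}{\sqrt{16-E^2}}\int_{\partial\Omega}\sqrt{1+\sqrt{1+(16E^{-2}-1)\cos^22\varphi}}\;d\sigma .$$
All coefficients in $\sqrt{1+\sqrt{1+x}}=\sqrt2\sum_j(-1)^j\binom{1/2}{2j}x^j$ are nonzero. So the spectra determine every moment $\int_{\partial\Omega}\cos^{2j}(2\varphi)\,d\sigma$. For this grid, the computation can replace Lemma 4.1.

*Example 2.* Fix $0<t<1/6$. For $k\in\{2,3,4,6\}$, let $\Omega_k$ have support function
$$1+\frac{t}{\sqrt{k^2-1}}\cos k\varphi .$$
The four ovals have the same area and perimeter. On the square grid, $\Omega_2,\Omega_3,\Omega_6$ are asymptotically cospectral, while $\Omega_4$ is distinguished from them and even from its own rotation by $\pi/4$. On the equilateral triangular grid, $\Omega_2,\Omega_3,\Omega_4$ are asymptotically cospectral, and $\Omega_6$ is the one that is determined.

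*Example 3.* For the square grid, $4I-W_n^\Omega$ is the scaled five-point Finite Difference matrix of the Dirichlet Laplacian, so the results apply to it directly. Here $p_0(\Omega)$ is the perimeter, which is all that the boundary term of the continuous Weyl law contains. The remaining information comes from the directional dependence of the discretization error.

## 5 Conclusions and open problems

For positive, $m$-symmetric, anisotropic grid graphs, the first two terms of the eigenvalue distribution determine exactly the area and the symmetral of an oval. The ovals that they determine up to translation are those with the symmetry of the grid.

Several cases remain open.

- Step 2 of the proof of Theorem 3.2 needs a smooth radius of curvature. We do not know whether (7) holds for polygons or for general convex domains.
- Lemma 4.1 does not cover graphs with less symmetry, nor the nine-point stencil with weights in ratio $4:1$, which is not anisotropic.
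- The families in Corollary 4.3 are cospectral only up to $o(n)$. Exact spectra may separate them, and a diamond graph without central symmetry might determine every oval already at order $n$.
- We have no corresponding result in dimension $d\ge3$.

## A Appendix

**Lemma A.1.** *Let $L_\varepsilon$ be as in Section 3.2. If $\psi$ is smooth on $[0,1]\times\mathbb T^2$ and $\kappa$ is smooth on $\mathbb T^2\times\mathbb T^2$, then*
$$\int\psi(\varepsilon,\theta)L_\varepsilon(\theta)\,d\theta\qquad\text{and}\qquad\iint\kappa(\theta,\theta')L_\varepsilon(\theta)L_\varepsilon(\theta')\,d\theta\,d\theta'$$
*are of integer type.*

**Proof** We claim that for every $k$ there is $N$ such that, in the dual of $C^N(\mathbb T^2)$,
$$L_\varepsilon=Q_k(\varepsilon,\log\varepsilon)+O(\varepsilon^k),$$
where $Q_k$ is a polynomial with coefficients in that dual. The first assertion then follows by Taylor expansion of $\psi$ in $\varepsilon$. The second follows because $\kappa$ defines a bounded bilinear form on the dual and $k$ is arbitrary.

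Away from $\theta=0$ the claim is Taylor's formula. Near $0$, use Morse coordinates $\xi$ with $q=|\xi|^2$ and average over circles. The pairing with a test function becomes
$$\int_0^\infty\Psi(x)\log(\varepsilon+x)\,dx .$$
By Whitney's theorem on smooth even functions, $\Psi\in C_c^\infty[0,\infty)$, and $\Psi$ depends linearly and continuously on the test function.

Let $\Lambda_j(x)=x^j\big(\log x-\sum_{i=1}^j1/i\big)/j!$, so that $\Lambda_j'=\Lambda_{j-1}$. After $k$ integrations by parts, the integral equals
$$\sum_{j=1}^k(-1)^j\Psi^{(j-1)}(0)\Lambda_j(\varepsilon)+(-1)^k\int_0^\infty\Psi^{(k)}(x)\Lambda_k(\varepsilon+x)\,dx .$$
The logarithm is locally integrable, so the derivatives of the last term in $\varepsilon$, up to order $k$, are bounded by $C\|\Psi\|_{C^k}$. Taylor's formula proves the claim. $\bullet$

**Lemma A.2.** *Let $\Phi$ be smooth on the closed set $\{(r,y):|y|\le y_0,\ |y|\le r\le\sqrt{\varepsilon_0+y^2}\}$. Let $P$ be odd and analytic on $[-y_0,y_0]$, with Taylor series $\sum_jp_jy^{2j+1}$. Then*
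$$\int_{-y_0}^{y_0}\Phi\big(\sqrt{\varepsilon+y^2},y\big)\,dy\qquad\text{and}\qquad\frac1{2\pi}\int_{-y_0}^{y_0}\log(\varepsilon+y^2)P'(y)\,dy-\sum_{j\ge0}(-1)^jp_j\varepsilon^{j+1/2}$$
*are of integer type.*

**Proof** Put $r=\sqrt{\varepsilon+y^2}$, so that $\partial_\varepsilon=(2r)^{-1}\partial_r$. Subtract from $\Phi$ its Taylor polynomial of degree $2k$ at the origin. Since $|y|\le r$, the remainder has a bounded $k$-th derivative in $\varepsilon$. Its integral is therefore a polynomial in $\varepsilon$ plus $O(\varepsilon^k)$.

It remains to integrate the monomials $r^ay^j$. The integral vanishes for odd $j$, and it is a polynomial in $\varepsilon$ when $a$ and $j$ are even. For odd $a$ and even $j$, substitute $y^2=r^2-\varepsilon$. This leaves powers of $\varepsilon$ multiplied by integrals
$$\int_{-y_0}^{y_0}(\varepsilon+y^2)^{i+1/2}dy=c_i\,\varepsilon^{i+1}\log\varepsilon+(\text{a function analytic at }0),$$
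which proves the first assertion.

For the second, division of $y^{2j}$ by $\varepsilon+y^2$ gives
$$\frac d{d\varepsilon}\int_{-y_0}^{y_0}y^{2j}\log(\varepsilon+y^2)\,dy=(-1)^j\pi\varepsilon^{j-1/2}+(\text{a function analytic at }0).$$
So the term $(2j+1)p_jy^{2j}$ of $P'$ contributes $(-1)^jp_j\varepsilon^{j+1/2}$ plus an analytic function. A Taylor remainder $O(y^{2k})$ of $P'$ contributes a function with bounded $k$-th derivative, and the corresponding tail of the series is $O(\varepsilon^k)$. $\bullet$

## References

[1] A. Adriani, D. Bianchi, S. Serra-Capizzano, *Asymptotic spectra of large (grid) graphs with a uniform local structure*, arXiv:2002.00463 (2020).

[2] P. Belmans, S. Galkin, S. Mukhopadhyay, *Can one hear the shape of a lattice random walk?*, arXiv:2610.08348 (2026).

[3] R. Ya. Doktorskii, *Generalization of the Szegő limit theorem to the multidimensional case*, Siberian Math. J. 25 (1984).

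[4] H. Hezari, S. Zelditch, *One can hear the shape of ellipses of small eccentricity*, Ann. of Math. 196 (2022), 1083–1134.

[5] M. N. Huxley, *Area, Lattice Points, and Exponential Sums*, Oxford University Press, 1996.

[6] M. Kac, *Toeplitz matrices, translation kernels and a related problem in probability theory*, Duke Math. J. 21 (1954), 501–509.

[7] M. Kac, *Can one hear the shape of a drum?*, Amer. Math. Monthly 73 (1966), 1–23.

[8] A. Laptev, Yu. Safarov, *Szegő type limit theorems*, J. Funct. Anal. 138 (1996), 544–559.

[9] I. Yu. Linnik, *A multidimensional analog of a limit theorem of G. Szegő*, Math. USSR-Izv. 9 (1975), 1323–1332.

[10] B. Pfirsch, *A Szegő limit theorem for translation-invariant operators on polygons*, arXiv:1807.04714 (2018).

[11] A. V. Sobolev, *Pseudo-differential operators with discontinuous symbols: Widom's conjecture*, Mem. Amer. Math. Soc. 222 (2013).

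[12] H. Widom, *A theorem on translation kernels in n dimensions*, Trans. Amer. Math. Soc. 94 (1960), 170–180.

[13] S. Zelditch, *Inverse spectral problem for analytic domains, II: $\mathbb Z_2$-symmetric domains*, Ann. of Math. 170 (2009), 205–269.
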